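# A Short Accuracy Analysis for Distributed Weighted Least-Squares Estimation in Loopy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known message-passing algorithm solves the distributed weighted least-squares problem exactly when the communication graph has no cycles. For graphs with cycles, Sui, Marelli, Fu and Lu gave conditions under which its errors, in both the covariance and the estimate, are exponentially small in the loop-free depth of a node. We give a short, self-contained proof of both theorems. It rests on one inequality, which says that the response of the computation tree to an input at its root loses a fixed fraction of its energy at every layer. The argument also improves the results. The covariance bound holds with a better rate and without the original smallness condition. Under a weaker condition than the original one, the estimate converges exponentially to the centralized estimate, whatever the loop-free depth.

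**Keywords:** Distributed estimation, weighted least squares, Gaussian belief propagation, convergence rate.

## 1 Introduction

In a large sensor network it is costly to gather all measurements at one processor, and a node often needs only its own part of the state. The distributed weighted least-squares (WLS) algorithm of [1] lets each node estimate that part by exchanging messages with its neighbours. It is an instance of Gaussian belief propagation, and it is exact on acyclic graphs. Earlier analyses of such algorithms on cyclic graphs fall into three groups.

The first group treats scalar states. Weiss and Freeman [2] use the computation tree [3] to express the error through correlations between the root and the leaves. They obtain decay of these correlations from diagonal dominance. Weaker forms of this hypothesis are used in [4,5], and they are verified for scalar WLS problems in [6].

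The second group treats convergence for vector states. Du et al. [7] show that the information matrices converge, and they characterize convergence of the estimates by a spectral radius that depends on the limiting messages.

The third group relates accuracy to the loop-free depth of a node. Sui, Marelli, Fu and Lu [8] bound the error of the covariance (their Theorem 11) and of the estimate (their Theorem 17), with rates that are explicit in the model parameters. Their proof takes fifteen lemmas and two reductions to line graphs. It uses contraction in a Riemannian metric [9], an inversion formula for block tridiagonal matrices [10], and the decay of inverses of band matrices [11]. A sequel [12] studies a different initialization under an additional dominance assumption, with convergence rates expressed through the limiting messages.

In this paper we derive both theorems of [8] from one elementary decay estimate, Lemma 5. None of the tools just listed is needed, and we never compare the information matrices of successive iterations. Several ingredients come from earlier work:

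- Copying the centralized estimate onto the computation tree, so that a residual appears only in the last layer, is the idea of [2]; see also [5].
- The constant $\lambda$, and the plan of trapping both covariances in an interval determined by the loop-free neighbourhood, come from [8].
- Matrix inequalities related to (12) below are applied to the limiting messages in [12, Lemmas 3 and 5].
- Layer-by-layer energy decay is familiar from Saint-Venant estimates; see [13] for a discrete version.

Our contribution is Lemma 5, which holds at every finite iteration, and the short derivation of both theorems from it.

Section 2 states the problem, and Section 3 introduces the computation tree. Section 4 proves the decay estimate. Sections 5 and 6 apply it to the information matrix and to the state estimate. Section 7 compares the rates on an example, and Section 8 concludes. The Appendix contains the standard elimination argument on trees.

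## 2 Problem Formulation

Let $\mathcal G$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. Node $i$ has an unknown state $x_i\in\mathbb R^{n_i}$. Each node $i$ and each edge $(i,j)$ carries a measurement,

$$
z_i=C_ix_i+v_i,\qquad z_{i,j}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j}. \tag{1}
$$

The noises are independent, with covariances $R_i>0$ and $R_{i,j}>0$. Edges are unordered, so $z_{i,j}=z_{j,i}$ and $R_{i,j}=R_{j,i}$.

**Notation 1.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\sigma_{\min}$ for the smallest singular value. Symmetric matrices are compared in the semidefinite order. We put
$$D_i=C_i^TR_i^{-1}C_i,\qquad d_i=C_i^TR_i^{-1}z_i.$$

We keep the standing assumption of [8].

**Assumption 2.** $D_i>0$ for every node $i$.

**Algorithm 1 (distributed WLS).** Start from $Q_{j\to i}(0)=0$ and $\eta_{j\to i}(0)=0$. At time $N=1,2,\dots$, node $i$ forms

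$$
Q_i(N)=D_i+\sum_{j\in\mathcal N_i}Q_{j\to i}(N-1),\qquad
\eta_i(N)=d_i+\sum_{j\in\mathcal N_i}\eta_{j\to i}(N-1), \tag{2}
$$

and outputs $\hat x_i(N)=Q_i^{-1}(N)\eta_i(N)$. For each $j\in\mathcal N_i$, it sets $P=Q_i(N)-Q_{j\to i}(N-1)$ and $\pi=\eta_i(N)-\eta_{j\to i}(N-1)$, and computes

$$
R_{i\to j}(N)=R_{i,j}+C_{i,j}P^{-1}C_{i,j}^T,\qquad
z_{i\to j}(N)=z_{i,j}-C_{i,j}P^{-1}\pi. \tag{3}
$$

It then sends to node $j$ the messages

$$
Q_{i\to j}(N)=C_{j,i}^TR_{i\to j}^{-1}(N)C_{j,i},\qquad
\eta_{i\to j}(N)=C_{j,i}^TR_{i\to j}^{-1}(N)z_{i\to j}(N). \tag{4}
$$

Fix a node and call it node 1. We compare $\hat x_1(N)$ and $Q_1^{-1}(N)$ with the centralized estimate $\hat x_1^{\rm WLS}$ and its error covariance $\mathrm{Cov}_1^{\rm WLS}$.

## 3 Graph Representations

The centralized method solves the normal equations on $\mathcal G$. Algorithm 1 solves equations of the same form on a tree. This section records both facts.

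### 3.1 Canonical graph representation

Let $\mathcal C$ be any finite graph carrying data as in Section 2. Write its WLS normal equations as $J_{\mathcal C}x=h_{\mathcal C}$. The symmetric matrix $J_{\mathcal C}>0$ and the vector $h_{\mathcal C}$ satisfy

$$
x^TJ_{\mathcal C}x=\sum_i x_i^TD_ix_i+\sum_{(i,j)}\big\|R_{i,j}^{-1/2}(C_{i,j}x_i+C_{j,i}x_j)\big\|^2, \tag{5}
$$

$$
[h_{\mathcal C}-J_{\mathcal C}x]_i=d_i-D_ix_i+\sum_{j}C_{i,j}^T\,y_{i,j}(x). \tag{6}
$$

In (6), $j$ runs over the neighbours of $i$ in $\mathcal C$, and

$$
y_{i,j}(x)=y_{j,i}(x)=R_{i,j}^{-1}(z_{i,j}-C_{i,j}x_i-C_{j,i}x_j)
$$

is the weighted residual of the edge. In particular, $\hat x^{\rm WLS}=J_{\mathcal G}^{-1}h_{\mathcal G}$ and $\mathrm{Cov}_1^{\rm WLS}=[J_{\mathcal G}^{-1}]_{1,1}$.

### 3.2 Acyclic graph representation

The nodes of the *computation tree* $\mathcal A_N$ are the walks in $\mathcal G$ that start at node 1, have length at most $N-1$, and never immediately reverse a step. The root $o$ is the walk of length zero. The set $\mathcal S_t$ of children of $t$ consists of its one-step extensions in $\mathcal A_N$. The layer $\mathcal T_k$ consists of the walks of length $k$.

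A node $t$ inherits the data of its endpoint $\mathcal G(t)$, and each edge inherits the data of the corresponding edge of $\mathcal G$. If $t\notin\mathcal T_{N-1}$, every edge at $\mathcal G(t)$ has exactly one copy at $t$.

Working from the leaves to the root, define for each node $t$ and each $s\in\mathcal S_t$

$$
\begin{gathered}
R_{s\to t}=R_{s,t}+C_{s,t}P_s^{-1}C_{s,t}^T,\qquad
Q_{s\to t}=C_{t,s}^TR_{s\to t}^{-1}C_{t,s},\\
P_t=D_t+\sum_{s\in\mathcal S_t}Q_{s\to t},
\end{gathered} \tag{7}
$$

$$
z_{s\to t}=z_{s,t}-C_{s,t}P_s^{-1}\pi_s,\qquad
\pi_t=d_t+\sum_{s\in\mathcal S_t}C_{t,s}^TR_{s\to t}^{-1}z_{s\to t}. \tag{8}
$$

These are the recursions (2)–(4), with layer $\mathcal T_k$ acting at time $N-k$. The empty sums in the last layer match the zero initialization. Hence $P_o=Q_1(N)$ and $\pi_o=\eta_1(N)$.

The next lemma says that these recursions perform Gaussian elimination. It is proved in the Appendix.

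**Lemma 3.** Place arbitrary vectors $d_t$ and $z_{s,t}$ on the nodes and edges of $\mathcal A_N$, and compute (8) from them. Let $x$ solve the resulting normal equations. Then $P_ox_o=\pi_o$, and for every node $s$ with parent $t$,

$$
P_sx_s=\pi_s+C_{s,t}^Ty_{s,t}(x),\qquad
R_{s\to t}\,y_{s,t}(x)=z_{s\to t}-C_{t,s}x_t. \tag{9}
$$

We use two choices of these vectors. The first is the data inherited from $\mathcal G$, which gives $x_o=\hat x_1(N)$.

For the second, take $d_o=w$, a unit vector, and set all other $d_t$ and all $z_{s,t}$ to zero. The right-hand side of the normal equations is then $w$ at the root and zero elsewhere. We call the solution $g$ the *response* of $\mathcal A_N$ to $w$. In (8) we have $\pi_o=w$, while all other $\pi_s$ and all $z_{s\to t}$ vanish. Writing $y_s$ for the residual on the edge from $s$ to its parent $t$, Lemma 3 gives

$$
P_og_o=w,\qquad P_sg_s=C_{s,t}^Ty_s,\qquad R_{s\to t}\,y_s=-C_{t,s}g_t. \tag{10}
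$$

From now on, $h_{\mathcal A_N}$ refers to the inherited data. Since $w$ is arbitrary, the two choices show that

$$
\hat x_1(N)=[J_{\mathcal A_N}^{-1}h_{\mathcal A_N}]_o,\qquad
Q_1^{-1}(N)=[J_{\mathcal A_N}^{-1}]_{o,o}. \tag{11}
$$

## 4 Preliminaries

**Notation 4.** The *loop-free depth* $l_1$ is the largest $l$ for which the nodes within distance $l$ of node 1 induce an acyclic subgraph of $\mathcal G$. Put

$$
\begin{aligned}
\bar u&=\max_i|\mathcal N_i|-1, & \mu&=\max_{i,j}\|C_{i,j}^TR_{i,j}^{-1}C_{i,j}\|,\\
\alpha_1&=\bar u\mu, & \beta_1&=\min_i\sigma_{\min}(D_i),\\
\alpha_2&=\max_{i,j}\|C_{i,j}D_i^{-1}C_{i,j}^T\|, & \beta_2&=\min_{i,j}\sigma_{\min}(R_{i,j}),
\end{aligned}
$$

$$
\lambda_1=\frac{\alpha_1}{\alpha_1+\beta_1},\qquad
\lambda_2=\frac{\alpha_2}{\alpha_2+\beta_2},\qquad
\lambda=\lambda_1\lambda_2,\qquad
\theta=\sqrt{\bar u\lambda}.
$$

The constant $\lambda$ is that of [8], and it is always less than one.

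We set aside two trivial cases. If the component of node 1 is acyclic, then $l_1$ is infinite and the theorems of [8] are vacuous. If $\mu=0$, all messages vanish and the algorithm is exact at every step. So we assume $l_1<\infty$, which forces $\bar u\ge1$, and $\mu>0$.

The root of $\mathcal A_N$ has at most $\bar u+1\le2\bar u$ children, and every other node has at most $\bar u$. Therefore $|\mathcal T_k|\le2\bar u^k$.

The following lemma is the only decay estimate we need.

**Lemma 5.** Let $g$ be the response of $\mathcal A_N$ to a unit vector $w$. For $0\le k\le N-1$,

$$
\sum_{t\in\mathcal T_k}\|g_t\|^2\le\frac{2}{\beta_1^2}\lambda^k,\qquad
\sum_{t\in\mathcal T_k}\|g_t\|\le\frac{2}{\beta_1}\theta^k.
$$

**Proof.** If $X\le aI$ and $Y\ge bI$ with $a,b>0$, then $bX\le aY$, and so $X\le\frac{a}{a+b}(X+Y)$. We apply this to the sums defining $R_{s\to t}$ and $P_t$ in (7).

Since $P_s\ge D_s$, we have $C_{s,t}P_s^{-1}C_{s,t}^T\le\alpha_2I$. Since $R_{s\to t}\ge R_{s,t}$, we have $Q_{s\to t}\le\mu I$. Hence

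$$
C_{s,t}P_s^{-1}C_{s,t}^T\le\lambda_2R_{s\to t},\qquad
\sum_{s\in\mathcal S_t}Q_{s\to t}\le\lambda_1P_t, \tag{12}
$$

except that $\lambda_1$ is replaced by $2\lambda_1$ when $t=o$, because the root has up to $2\bar u$ children.

For $s\in\mathcal S_t$, equation (10) and the first inequality in (12) give

$$
g_s^TP_sg_s=y_s^TC_{s,t}P_s^{-1}C_{s,t}^Ty_s
\le\lambda_2\,y_s^TR_{s\to t}\,y_s
=\lambda_2\,g_t^TQ_{s\to t}\,g_t.
$$

Summing over the children of $t$ and using the second inequality, we obtain

$$
\sum_{s\in\mathcal S_t}g_s^TP_sg_s\le\lambda\,g_t^TP_tg_t, \tag{13}
$$

with $2\lambda$ in place of $\lambda$ when $t=o$. At the root, $g_o^TP_og_o=w^TP_o^{-1}w\le1/\beta_1$. Summing (13) layer by layer therefore yields

$$
\sum_{t\in\mathcal T_k}g_t^TP_tg_t\le\frac{2}{\beta_1}\lambda^k.
$$

The first claim follows because $P_t\ge\beta_1I$. The second follows from the first by the Cauchy–Schwarz inequality and $|\mathcal T_k|\le2\bar u^k$. ∎

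## 5 Accuracy Analysis for the Information Matrix

In this section the first bound of Lemma 5 controls the covariance error.

### 5.1 Main Result

**Theorem 6.** For every $N\ge l_1+1$,

$$
\big\|\mathrm{Cov}_1^{\rm WLS}-Q_1^{-1}(N)\big\|\le\frac{4\alpha_1}{\beta_1^2}\,\lambda^{l_1}.
$$

**Remark 7.** Theorem 11 of [8] assumes $\rho=\lambda\sqrt{\bar u}<1$. For the same range of $N$, it bounds the same error by $\varpi\rho^{l_1}$, with $\varpi$ depending only on the system parameters. Since $\lambda\le\rho$, that theorem follows with $\varpi=4\alpha_1/\beta_1^2$.

### 5.2 Proof of Theorem 6

The nodes within distance $l_1$ of node 1 induce a tree in $\mathcal G$. In a tree, exactly one non-reversing walk leads from node 1 to each node. So this subgraph can be identified with $\mathcal B=\mathcal A_{l_1+1}$, with node 1 as the root $o$. Thus $\mathcal B$ is the induced ball of radius $l_1$ about $o$, both in $\mathcal G$ and in $\mathcal A_N$.

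Fix a unit vector $w$. For $\mathcal C\in\{\mathcal B,\mathcal G,\mathcal A_N\}$, completing the square gives

$$
V(\mathcal C):=w^T[J_{\mathcal C}^{-1}]_{o,o}\,w=\max_x\big(2w^Tx_o-x^TJ_{\mathcal C}x\big). \tag{14}
$$

For $\mathcal C=\mathcal B$, the maximizer is the response $g$ of $\mathcal B$ to $w$.

Now let $\mathcal C$ be $\mathcal G$ or $\mathcal A_N$. The terms of (5) that do not belong to $\mathcal B$ are nonnegative. Dropping them shows that $V(\mathcal C)\le V(\mathcal B)$.

For a lower bound, extend $g$ by zero and insert it in (14). The only additional terms in (5) come from edges with exactly one end $t$ in $\mathcal B$. Such an end lies in $\mathcal T_{l_1}$ and meets at most $\bar u+1\le2\bar u$ edges. Each of these edges contributes at most $\mu\|g_t\|^2$. By Lemma 5,

$$
0\le V(\mathcal B)-V(\mathcal C)\le2\alpha_1\sum_{t\in\mathcal T_{l_1}}\|g_t\|^2\le\frac{4\alpha_1}{\beta_1^2}\lambda^{l_1}.
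$$

So $V(\mathcal G)$ and $V(\mathcal A_N)$ lie in one interval of length $4\alpha_1\beta_1^{-2}\lambda^{l_1}$. By (11), their difference is $w^T\big(\mathrm{Cov}_1^{\rm WLS}-Q_1^{-1}(N)\big)w$. The matrix here is symmetric, so maximizing the absolute value over $w$ proves the theorem. ∎

## 6 Accuracy Analysis for the State Estimate

In this section the second bound of Lemma 5 controls the error of the estimate.

### 6.1 Main Result

The rate used in [8] is

$$
\kappa=\max\{\bar u\sqrt\omega,\ \sqrt{\bar u}\,\iota^{1/\zeta}\},\qquad
\omega=\frac{a_1}{a_1+b_1}\,\frac{a_2}{a_2+b_2}.
$$

To define its constants, let $\overline r$ and $\underline r$ be the largest and smallest eigenvalues among all $R_i$ and $R_{i,j}$. Let $\underline\varepsilon=\min_i\sigma_{\min}(C_i)$ and $\bar c=\max_{i,j}\|C_{i,j}\|$. Then

$$
a_1=\frac{\bar u\bar c^2}{\underline r},\qquad
b_1=\frac{\underline\varepsilon^2}{\overline r},\qquad
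a_2=\frac{\bar u\bar c^2\,\overline r}{\underline\varepsilon^2},\qquad
b_2=\underline r.
$$

The second entry of the maximum plays no part in our proof. Its constants are

$$
\iota=\frac{\sqrt{\overline q}-\sqrt{\underline q}}{\sqrt{\overline q}+\sqrt{\underline q}},\qquad
\zeta=2+\log_{1/\sqrt\omega}(\overline q/\underline q),
$$

where $\underline q=b_1$ and $\overline q=\underline r^{-1}\max_{i,j}(\|C_i\|^2+4\bar u\|C_{i,j}\|^2)$.

**Theorem 8.** (a) If $\theta<1$, then for every $N\ge1$,

$$
\|\hat x_1(N)-\hat x_1^{\rm WLS}\|\le\chi\,\theta^{N-1},
$$

where

$$
\chi=\frac{2\bar h}{\beta_1}\Big(1+\frac{8\alpha_1}{\beta_1(1-\theta)}\Big),\qquad
\bar h=\max_i\Big(\|d_i\|+\sum_{j\in\mathcal N_i}\|C_{i,j}^TR_{i,j}^{-1}z_{i,j}\|\Big).
$$

(b) We have $\theta\le\kappa/\sqrt{\bar u}$. In particular, if $\kappa<1$, then for every $N\ge l_1+1$,

$$
\|\hat x_1(N)-\hat x_1^{\rm WLS}\|\le\varpi\,\kappa^{l_1+1},\qquad \varpi=\chi/\kappa.
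$$

**Remark 9.** Part (b) is Theorem 17 of [8]. The constant $\varpi$ involves only maxima and minima of local parameters and measurements. It does not depend on $N$, on $l_1$, or on the number of nodes.

### 6.2 Proof of Theorem 8

Write $J=J_{\mathcal A_N}$ and $h=h_{\mathcal A_N}$. Since $J$ is symmetric, $w^T[J^{-1}f]_o=g^Tf$ for every vector $f$, where $g$ is the response to $w$. Applying Lemma 5 and maximizing over unit vectors $w$ gives

$$
\big\|[J^{-1}f]_o\big\|\le\frac{2}{\beta_1}\sum_{k=0}^{N-1}\theta^k\max_{t\in\mathcal T_k}\|f_t\|, \tag{15}
$$

where an empty layer contributes zero. Part (a) follows from two applications of (15).

*Step 1: the error.* Copy the centralized estimate onto the tree by setting $x^*_t=\hat x^{\rm WLS}_{\mathcal G(t)}$, and take $f=h-Jx^*$. By (11),

$$
[J^{-1}f]_o=\hat x_1(N)-\hat x_1^{\rm WLS}.
$$

On $\mathcal G$, the expression (6) vanishes at $\hat x^{\rm WLS}$. Comparing it at node $i=\mathcal G(t)$ with the same expression on the tree at node $t$, we find

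$$
f_t=-\sum_j C_{i,j}^TR_{i,j}^{-1}\big(z_{i,j}-C_{i,j}\hat x_i^{\rm WLS}-C_{j,i}\hat x_j^{\rm WLS}\big).
$$

The sum runs over the edges $(i,j)$ that have no copy at $t$. Hence $f_t=0$ unless $t\in\mathcal T_{N-1}$.

Put $M=\max_i\|\hat x_i^{\rm WLS}\|$. The sum has at most $2\bar u$ terms, and both $R_{i,j}^{-1/2}C_{i,j}$ and $R_{i,j}^{-1/2}C_{j,i}$ have norm at most $\sqrt\mu$. Therefore $\|f_t\|\le\bar h+4\alpha_1M$, and (15) gives

$$
\|\hat x_1(N)-\hat x_1^{\rm WLS}\|\le\frac{2}{\beta_1}(\bar h+4\alpha_1M)\,\theta^{N-1}. \tag{16}
$$

*Step 2: the constant.* Now take $f=h$. Setting $x=0$ in (6) shows that $\|h_t\|\le\bar h$. So (11) and (15) give

$$
\|\hat x_1(N)\|\le\frac{2\bar h}{\beta_1(1-\theta)}\qquad\text{for all }N.
$$

By (16), $\hat x_1(N)\to\hat x_1^{\rm WLS}$, so $\hat x_1^{\rm WLS}$ obeys the same bound. This argument applies with any node as the root, so $M$ obeys it too. Substituting in (16) proves (a).

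*Step 3: the rates.* Directly from the definitions,

$$
\alpha_1\le a_1,\qquad \beta_1\ge b_1,\qquad
\alpha_2\le\bar c^2/b_1\le a_2,\qquad \beta_2\ge b_2.
$$

Hence $\lambda\le\omega$, and $0<\theta\le\sqrt{\bar u\omega}\le\kappa/\sqrt{\bar u}\le\kappa$. If $\kappa<1$ and $N\ge l_1+1$, then (a) applies and $\theta^{N-1}\le\kappa^{l_1}$. This proves (b). ∎

## 7 Numerical Comparison

The simulations in [8] use $C_i=I$, $C_{i,j}=0.4I$ and $R_i=R_{i,j}=0.01I$. For this model,

$$
\lambda=\frac{4}{29}\cdot\frac{4\bar u}{4\bar u+25},\qquad
\kappa\ge\bar u\sqrt\omega=\frac{4\bar u^2}{4\bar u+25}.
$$

The condition $\kappa<1$ therefore fails whenever $\bar u\ge4$. The condition $\theta<1$ of Theorem 8(a) holds for all $\bar u\le11$. Theorem 6 applies for every $\bar u$, with a rate below $4/29$.

## 8 Conclusions

Both accuracy theorems of [8] follow from the energy inequality (13) on the computation tree. The covariance error is controlled by the sum of the squared norms of the response over one layer, which decays at rate $\lambda$. The error of the estimate is controlled by the sum of the norms, which decays at rate $\sqrt{\bar u\lambda}$ when this number is below one. In that case the estimate converges to the centralized one, so the loop-free depth limits only the final accuracy of the covariance.

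## Appendix: Proof of Lemma 3

We argue by induction from the leaves, and write $y_{s,t}$ for $y_{s,t}(x)$. Suppose that the second identity in (9) holds for every child $c$ of a node $s$. This is vacuous when $s$ is a leaf. Then $y_{c,s}=R_{c\to s}^{-1}(z_{c\to s}-C_{s,c}x_s)$, so (7) and (8) give

$$
d_s-D_sx_s+\sum_{c\in\mathcal S_s}C_{s,c}^Ty_{c,s}=\pi_s-P_sx_s.
$$

If $s=o$, the left side is the expression (6), which is zero. Thus $P_ox_o=\pi_o$.

Otherwise, (6) has the one further term $C_{s,t}^Ty_{s,t}$, where $t$ is the parent of $s$. This gives the first identity in (9). Substitute $x_s=P_s^{-1}(\pi_s+C_{s,t}^Ty_{s,t})$ into $R_{s,t}y_{s,t}=z_{s,t}-C_{s,t}x_s-C_{t,s}x_t$ to obtain

$$
\big(R_{s,t}+C_{s,t}P_s^{-1}C_{s,t}^T\big)y_{s,t}=\big(z_{s,t}-C_{s,t}P_s^{-1}\pi_s\big)-C_{t,s}x_t.
$$

This is the second identity in (9) for $s$, which completes the induction. ∎
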